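\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Sym}{\mathbb S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lipb}{\mathrm{Lip}_{\mathrm b}}
\DeclareMathOperator{\tr}{tr}

\title{Time-consistent risk measures with weak optimal transport penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

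\begin{abstract}
A risk measure whose penalty is an optimal transport cost with finitely many moment constraints can be evaluated by one finite-dimensional maximization and one expectation. Time-consistent risk measures in continuous time are instead given by Hamilton--Jacobi--Bellman equations. We determine when both descriptions apply. Among convex, translation invariant equations with bounded volatility, this happens exactly for those solved by the Hopf--Lax formula or by the Hopf--Cole formula. The reference space, the reference measure, the cost, and the number of constraints are arbitrary, and the other equations are not reached even by limits with a bounded number of constraints. We first show that moment constraints make the second derivative of the risk measure sparse, and test this property with lacunary Fourier series. We then exclude volatility uncertainty by a tail argument. Finally, we apply the result to scaling limits of Wasserstein penalties and derive a necessary condition for equations with variable coefficients.
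\end{abstract}

\maketitle

\section{Introduction}

A risk measure that accounts for model uncertainty should be computable in high dimensions, and its values at different horizons should be consistent with each other. Optimal transport penalties are popular because of the first requirement. Extending a formula for classical transport costs, cf.\ \cite{BDT}, Kupper, Nendel, and Sgarabottolo \cite{KNS} show that a risk measure with a weak optimal transport penalty takes the form
\begin{equation}\label{eq.intro}
\rho(f)=\int_X\sup_{\vartheta}\Big(\int f\,\dd\vartheta-C(x,\vartheta)\Big)\,\overline\mu(\dd x).
\end{equation}
If the cost $C$ is linear in $\vartheta$ up to $n$ moment constraints, a martingale constraint for example, the supremum can be restricted to measures with $n+1$ atoms. This reduction underlies their neural network method for worst-case losses and option price bounds.

The second requirement is usually met by composing many such risk measures over short periods and passing to the limit, cf.\ \cite{BEK,FKN1,FKN2}. For a Brownian reference model, the limit is described by an equation
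\begin{equation}\label{eq.hjb}
\partial_tu=F(\nabla u,\nabla^2u),\qquad u(0,\cdot)=f,
\end{equation}
with a convex function $F$. Classical transport penalties produce a nonlinearity in the gradient, and martingale transport penalties produce one in the Hessian, see \cite{FKN2}. In this limit, the one-step formula \eqref{eq.intro} is lost.

This article asks whether it can be regained. Is there a reference measure, on any Borel space, and a cost with finitely many moment constraints such that \eqref{eq.intro} equals $u(t,0)$ for all $f$? There are two classical cases in which the answer is yes. If $F$ does not depend on the Hessian, the Hopf--Lax formula is of this form. If the equation is linearized by the Hopf--Cole transformation, $u(t,0)$ is an entropic risk measure, and hence an expected maximum over a Poisson process, cf.\ \cite{MTM,RR}. Our main result, Theorem \ref{thm.main}, states that there are no other cases when the volatility is bounded. Moment constraints thus enlarge the class of static risk measures considerably, but they do not solve a single additional equation of this kind. For classical transport penalties, no bound on the volatility is needed. For pure drift uncertainty and for pure volatility uncertainty, a representation at one maturity already forces the conclusion. It is essential that the cost does not depend on $f$, in contrast to the pathwise dual formulas of stochastic control, cf.\ \cite{Rogers}.

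The closest earlier results combine time consistency with a symmetry or an order property. Kupper and Schachermayer \cite{KS} show that law invariance leads to entropic risk measures. Chen, Chen, and Davison \cite{CCD} and Delbaen \cite{Delbaen} show that comonotone additivity leads to linearity under suitable continuity assumptions. Neither property is available for \eqref{eq.intro}. Without constraints, \eqref{eq.intro} is the surplus function of a random utility model. On finite sets, such functions are characterized by the signs of their mixed derivatives, cf.\ \cite{FMB}, and these signs have been used to rule out representations, see \cite{HS}. In particular, such functions are submodular, a property studied for risk measures in \cite{WY}. The sign conditions fail in the presence of constraints. For instance, $\max\{f(0),\frac12(f(-1)+f(1))\}$ comes from a martingale constraint and is not submodular.

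We therefore use sizes instead of signs. With $k$ atoms, the second derivative of $\rho$ along disjointly supported directions has factor width at most $2k$ in the sense of \cite{BCPT}. The sum of the absolute values of its entries is thus controlled by its trace. The second derivative of the solution operator of a semilinear equation, on the other hand, acts on small scales as a singular integral, whose kernel need not be absolutely integrable. We show that, outside the Hopf--Cole case, a suitable loss function makes arbitrarily many scales contribute. For constant coefficients, this is the classical fact that a nonconstant multiplier of degree zero is not the Fourier transform of a measure, cf.\ \cite{dLM}. For a nonquadratic Hamiltonian, we create the scales by a lacunary series with random phases.

Section \ref{sec.main} contains the setup and the main theorem. The two parts of its proof are given in Section \ref{sec.drift}, see Proposition \ref{prop.drift}, and in Section \ref{sec.vol}, see Proposition \ref{prop.vol}. Section \ref{sec.ex} discusses consequences, variable coefficients, and the case that remains open.

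\subsection*{Notation}
For a metric space $E$, let $\Lipb(E)$ be the space of bounded Lipschitz functions, $\cP(E)$ the set of Borel probability measures, and $\cP^k(E)$ the set of convex combinations of at most $k$ Dirac measures. We write $\vartheta f:=\int f\,\dd\vartheta$, and $\overline\mu$ for the completion of $\mu$. The space of symmetric $d\times d$ matrices is $\Sym^d$. On the torus $\T^r:=(\R/2\pi\mathbb Z)^r$, the mean of a function $g$ is $\langle g\rangle$, its norm is $\|g\|_2:=\langle|g|^2\rangle^{1/2}$, and the characters are $\chi_n(y):=e^{\ii n\cdot y}$. On $\T^r$ and on $\R^d$, we denote by $(P_s)_{s\ge0}$ the semigroup generated by $\frac12\Delta$.

\section{Weak transport penalties and time consistency}\label{sec.main}

Let $X$ be a Borel space, $\mu\in\cP(X)$, and $C\colon X\times\cP(\R^d)\to[0,\infty]$ a Borel function with $C(x,\kappa_0(x))=0$ $\mu$-almost surely for some kernel $\kappa_0$. The associated risk measure is
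\[
\rho(f):=\sup_{\nu\in\cP(\R^d)}\Big(\nu f-\inf_{\kappa\colon\mu\kappa=\nu}\int_XC\big(x,\kappa(x)\big)\,\mu(\dd x)\Big).
\]
By \cite[Section 2]{KNS}, for all bounded Borel functions $f$,
\begin{equation}\label{eq.KNS}
\rho(f)=\int_Xf^C\,\dd\overline\mu,\qquad\text{where } f^C(x):=\sup_{\vartheta\in\cP(\R^d)}\big(\vartheta f-C(x,\vartheta)\big).
\end{equation}
We only consider $f\in\Lipb(\R^d)$. We call $\rho$ a \emph{transport risk measure with $n$ moment constraints} if
\[
C(x,\vartheta)=\begin{cases}\vartheta c(x,\cdot),&\text{if }g_i(x,\cdot)\in L^1(\vartheta)\text{ and }\vartheta g_i(x,\cdot)\le0\text{ for }1\le i\le n,\\ \infty,&\text{otherwise,}\end{cases}
\]
with Borel functions $c\colon X\times\R^d\to[0,\infty]$ and $g_i\colon X\times\R^d\to[-\infty,\infty]$. For $n=0$, the penalty is a classical optimal transport cost. By Winkler's theorem \cite{Winkler}, see also \cite[Section 3]{KNS}, the supremum defining $f^C(x)$ may be restricted to $\cP^{n+1}(\R^d)$. This is the only property of the constraints that we use.

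\begin{definition}
Let $E$ be a metric space and $k\in\N$. We denote by $\cR_k(E)$ the set of all $R\colon\Lipb(E)\to\R$ with $R(0)=0$ that are suprema of functionals $f\mapsto\vartheta f-c$ with $\vartheta\in\cP^k(E)$ and $c\in\R$. The closed convex hull of $\cR_k(E)$, in the topology of pointwise convergence, is denoted by $\cT_k(E)$.
\end{definition}

The mean of a bounded random vector lies in the closed convex hull of its values. Hence, by \eqref{eq.KNS}, every transport risk measure with $n$ moment constraints belongs to $\cT_{n+1}(\R^d)$. If $\rho\in\cT_k(E)$, $f_0\in\Lipb(E)$, $\beta>0$, and $\iota\colon E\to E'$ is Lipschitz, then
\begin{equation}\label{eq.inv}
v\mapsto\beta^{-1}\big(\rho(f_0+\beta\,v\circ\iota)-\rho(f_0)\big)\quad\text{belongs to }\cT_k(E').
\end{equation}
Indeed, this operation is linear and continuous in $\rho$, and it maps $\cR_k(E)$ to $\cR_k(E')$.

\subsection{Bellman equations}
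A \emph{generator} is a convex function $F\colon\R^d\times\Sym^d\to\R$ with $F(0,0)=0$ that is nondecreasing in its second argument. It has \emph{bounded volatility} if $F(0,A)\le K(1+|A|)$ for some $K\geq0$ and all $A\in\Sym^d$. This means that the diffusion matrices in the dual representation of $F$ are bounded. The growth in the gradient is not restricted.

We use the following standard facts, cf.\ \cite{CIL,GGIS}. For every Lipschitz function $f$, equation \eqref{eq.hjb} has a unique viscosity solution $u(t,\cdot)=S^F_tf$ that is uniformly continuous on $[0,T]\times\R^d$ for all $T$. The comparison principle holds in this class. It shows that $S^F_t$ does not increase the Lipschitz constant, and it gives a modulus of continuity in time that depends only on this constant and on local bounds for $F$. Together with the stability of viscosity solutions, this yields
\begin{equation}\label{eq.stab}
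S_t^{F_n}f_n\to S_t^Ff\quad\text{pointwise}
\end{equation}
whenever $F_n\to F$ and $f_n\to f$ locally uniformly and the Lipschitz constants of the $f_n$ are bounded. We define
\[
\rho_t^F(f):=(S_t^Ff)(0).
\]
Time consistency of these risk measures is expressed by the semigroup property $S^F_sS^F_t=S^F_{s+t}$.

\begin{lemma}\label{lem.scale}
Assume that $\rho^F_t\in\cT_k(\R^d)$. Let $p\in\R^d$, $\beta>0$, $L\in\R^{r\times d}$ of rank $r$, and
\[
\widetilde F(q,A):=\frac t\beta\Big(F\big(p+\beta L^\top q,\beta L^\top AL\big)-F(p,0)\Big).
\]
Then $\rho_1^{\widetilde F}\in\cT_k(\R^r)$, and $v\mapsto\langle S_1^{\widetilde F}v\rangle$ belongs to $\cT_k(\T^r)$.
\end{lemma}

\begin{proof}
Let $f_0(y):=p\cdot y$. The solution of \eqref{eq.hjb} with initial value $f_0+\beta\,v\circ L$ is
\[
(s,y)\mapsto p\cdot y+sF(p,0)+\beta\big(S^{\widetilde F}_{s/t}v\big)(Ly).
\]
The first claim follows by applying \eqref{eq.inv} to truncations of $f_0$ and passing to the limit with \eqref{eq.stab}. For the second, apply \eqref{eq.inv} to the maps $\R^r\to\T^r$, $y\mapsto z+y$, and average over $z\in\T^r$ using Riemann sums.
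\end{proof}

\begin{theorem}\label{thm.main}
For a generator $F$ with bounded volatility, the following are equivalent.
\begin{enumerate}
\item[(i)] There is $n\in\N_0$ such that, for all $t>0$, $\rho_t^F$ is a transport risk measure with $n$ moment constraints.
\item[(ii)] For all $t>0$, $\rho^F_t$ is a transport risk measure without constraints.
\item[(iii)] There is $k\in\N$ such that $\rho_t^F\in\cT_k(\R^d)$ for all $t$ in some null sequence in $(0,\infty)$.
\item[(iv)] Either $F(p,A)=H(p)$ does not depend on $A$, or
\begin{equation}\label{eq.HC}
F(p,A)=\tfrac12\tr(aA)+b\cdot p+\tfrac\theta2\,p\cdot ap
\end{equation}
with a positive semidefinite $a\in\Sym^d$, $b\in\R^d$, and $\theta\ge0$.
\end{enumerate}
If $F$ is affine in $A$ or independent of $p$, a single $t>0$ suffices in \textup{(iii)}. The equivalence of \textup{(ii)} and \textup{(iv)} holds for all generators, with or without bounded volatility.
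\end{theorem}

\begin{proof}
We have seen that (ii) $\Rightarrow$ (i) $\Rightarrow$ (iii), and (ii) gives (iii) with $k=1$. Under (iii), Proposition \ref{prop.vol} below shows that $F(p,A)=\frac12\tr(aA)+H(p)$. If $a\neq0$, Proposition \ref{prop.drift} yields \eqref{eq.HC}. These two propositions also cover the additional assertions.

It remains to recall why (iv) implies (ii). If $F=H$, the Hopf--Lax formula reads $\rho^F_t(f)=\sup_y(f(y)-tH^*(y/t))$. The conjugate $H^*$ attains its minimum $0$, so we can take $X$ to be a single point.

In the case \eqref{eq.HC}, let $\nu$ be the normal distribution with mean $tb$ and covariance $ta$. If $\theta=0$, take $\mu=\nu$ and let $c$ be zero on the diagonal and infinite elsewhere. If $\theta>0$, the Hopf--Cole transformation gives $\rho^F_t(f)=\frac1\theta\log\nu e^{\theta f}$, and we use the Poisson representation of this quantity, cf.\ \cite{MTM,RR}. Let $X$ be the set of sequences $x=(s_j,y_j)_{j\in\N}$ in $(0,\infty)\times\R^d$ with $s_1<s_2<\cdots$, and let $\mu$ be the law of a Poisson process with intensity $\dd s\otimes\nu$. Put
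\[
c(x,y):=\inf\big\{\tfrac1\theta\log(s_j/s_1)\colon y_j=y\big\},\qquad\kappa_0(x):=\delta_{y_1},
\]
with $\inf\emptyset=\infty$. Then $\theta f^C(x)=\log s_1-\log\inf_js_je^{-\theta f(y_j)}$. The infimum is exponentially distributed with rate $\nu e^{\theta f}$, and $s_1$ with rate $1$. Hence $\int f^C\,\dd\mu=\frac1\theta\log\nu e^{\theta f}$.
\end{proof}

\section{Drift uncertainty}\label{sec.drift}

In this section, $a\in\Sym^d$ is positive semidefinite with $a\ne0$, the function $H\colon\R^d\to\R$ is convex with $H(0)=0$, and
\begin{equation}\label{eq.semi}
F(p,A)=\tfrac12\tr(aA)+H(p).
\end{equation}

\subsection{Sparse second derivatives}
Let $V$ be a vector space of real functions. We call a convex functional $J\colon V\to\R$ \emph{$k$-sparse} if the following holds. For all $f,h_1,\dots,h_N\in V$ with $h_ih_j=0$ for $i\ne j$, the function $W(z):=J(f+\sum_iz_ih_i)$ on $\R^N$ satisfies
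\begin{equation}\label{eq.sparse}
\sum_{i,j}s_{ij}\,\partial_i\partial_jW\le2k\,\Delta W\quad\text{for all constants }s_{ij}\in[-1,1]
\end{equation}
in the sense of distributions. This property is preserved under positive linear combinations and under the addition of affine functionals. It is also preserved under finite pointwise limits, since finite convex functions on $\R^N$ that converge pointwise converge locally uniformly.

\begin{lemma}\label{lem.sparse}
Every element of $\cT_k(E)$ is $k$-sparse.
\end{lemma}

\begin{proof}
It suffices to consider $R\in\cR_k(E)$. Then $W$ is a supremum of affine functions with slopes $(\vartheta h_1,\dots,\vartheta h_N)$, where $\vartheta\in\cP^k(E)$. Each atom of $\vartheta$ lies in at most one of the sets $\{h_i\ne0\}$, so each slope has at most $k$ nonzero entries. By approximation, we may assume that $W$ is the maximum of finitely many of these functions.

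The gradient of $W$ is then constant on each cell of a polyhedral decomposition of $\R^N$. Its distributional derivative is the sum, over the common facets of two cells, of $|\xi|^{-1}\xi\otimes\xi$ times surface measure, where $\xi$ is the difference of the two slopes. Since $\xi$ has at most $2k$ nonzero entries,
\[
\sum_{i,j}s_{ij}\xi_i\xi_j\le\Big(\sum_i|\xi_i|\Big)^2\le2k|\xi|^2.\qedhere
\]
\end{proof}

\subsection{Rapidly oscillating losses}
For $p\in\R^d$ and $L\in\R^{r\times d}$ with $LaL^\top=I_r$, we define
\[
J_{p,L}(v):=\int_0^\infty\big\langle H(p+L^\top\nabla P_sv)-H(p)\big\rangle\,\dd s\quad\text{for }v\in C^\infty(\T^r).
\]
The integral converges because $H$ is locally Lipschitz and $\nabla P_sv$ decays exponentially. Unlike $\rho^F_1$, this functional depends linearly on $H$.

\begin{lemma}\label{lem.J}
If $\rho_1^F\in\cT_k(\R^d)$, then all the functionals $J_{p,L}$ are $k$-sparse.
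\end{lemma}

\begin{proof}
Put $\eta(q):=H(p+L^\top q)-H(p)$, and let $v^\eps$ solve
\[
\partial_sv^\eps=\tfrac12\Delta v^\eps+\eps\,\eta(\nabla v^\eps),\qquad v^\eps(0)=v\in C^\infty(\T^r).
\]
Lemma \ref{lem.scale}, with $\beta=\eps$ and $L/\eps$ in place of $L$, and Lemma \ref{lem.sparse} show that $v\mapsto\langle v^\eps(\eps^{-2})\rangle$ is $k$-sparse. Consider Duhamel's formula
\begin{equation}\label{eq.duh}
v^\eps(s)=P_sv+\eps\int_0^sP_{s-\tau}\,\eta\big(\nabla v^\eps(\tau)\big)\,\dd\tau.
\end{equation}
On the torus, $\|\nabla P_sg\|_\infty\le Ks^{-1/2}e^{-s/3}\|g\|_\infty$ for a constant $K$. Moreover, $\eta$ is locally Lipschitz with $\eta(0)=0$. For small $\eps$, the gradient of \eqref{eq.duh} is therefore a fixed point equation for a contraction of the unit ball around $(\nabla P_sv)_{s\geq0}$ in the norm $\sup_se^{s/4}\|\cdot\|_\infty$. The resulting solution is classical by parabolic regularity, so it is the viscosity solution, and
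\[
\sup_{s\ge0}e^{s/4}\|\nabla v^\eps(s)-\nabla P_sv\|_\infty=O(\eps).
\]
Taking means in \eqref{eq.duh}, we obtain $\eps^{-1}\big(\langle v^\eps(\eps^{-2})\rangle-\langle v\rangle\big)\to J_{p,L}(v)$ as $\eps\downarrow0$. Since $v\mapsto\langle v\rangle$ is linear, the limit is $k$-sparse.
\end{proof}

If $H$ is smooth, the second derivative of $J_{p,L}$ at $v$ is
\begin{equation}\label{eq.B}
B_v(g,h):=\int_0^\infty\big\langle\nabla P_sg\cdot\gamma(\nabla P_sv)\nabla P_sh\big\rangle\,\dd s,\qquad\gamma(q):=L\,\nabla^2H(p+L^\top q)L^\top.
\end{equation}
Since $\int_0^\infty\|\nabla P_sh\|_2^2\,\dd s\le\|h\|_2^2$, it extends to a bounded complex bilinear form on $L^2(\T^r)$. In the next lemma, $|\gamma|$ is the operator norm.

\begin{lemma}\label{lem.tensor}
Let $H$ be smooth and $J_{p,L}$ be $k$-sparse. Let $\Phi(y,z)=\sum_lg_l(y)h_l(z)$ be a finite sum with continuous functions $g_l,h_l\colon\T^r\to\mathbb C$. Then, for all $v\in C^\infty(\T^r)$,
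\[
\Big|\sum_lB_v(g_l,h_l)\Big|\le2k\,\|\Phi\|_\infty\,\sup_{s\ge0}\big\langle|\gamma(\nabla P_sv)|\big\rangle.
\]
\end{lemma}

\begin{proof}
Divide $\T^r$ into $N^r$ congruent cubes $Q_i$ with centers $y_i$. Their indicators are $L^2$-limits of smooth functions with disjoint supports. Choosing the signs in \eqref{eq.sparse} appropriately, we find
\[
\sum_{i,j}|B_v(\one_{Q_i},\one_{Q_j})|\le2k\sum_iB_v(\one_{Q_i},\one_{Q_i})\le2k\int_0^\infty\big\langle|\gamma(\nabla P_sv)|\,w_s\big\rangle\,\dd s,
\]
where $w_s:=\sum_i|\nabla P_s\one_{Q_i}|^2$ satisfies $\int_0^\infty\langle w_s\rangle\,\dd s\le1$. The function $w_s$ is invariant under the translations of the grid. In the last integral, we may thus replace $|\gamma(\nabla P_sv)|$ by its average over these translations. As $N\to\infty$, this average tends to $\langle|\gamma(\nabla P_sv)|\rangle$, uniformly in space and in $s$, because the functions $\nabla P_sv$ are uniformly bounded and uniformly Lipschitz. Finally, approximating $g_l$ and $h_l$ by step functions gives
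\[
\sum_lB_v(g_l,h_l)=\lim_{N\to\infty}\sum_{i,j}\Phi(y_i,y_j)B_v(\one_{Q_i},\one_{Q_j}).\qedhere
\]
\end{proof}

\subsection{Lacunary test functions}
We now construct functions $\Phi$ that stay bounded while collecting a contribution from each of $M$ dyadic scales. For $\lambda\in\N$, let $D_\lambda:=\lambda^{-1}\sum_{n=0}^{\lambda-1}\chi_n$ on $\T$. We use the elementary bounds
\begin{equation}\label{eq.dyadic}
|D_\lambda(z)|\le\min\Big\{1,\frac\pi{\lambda|z|}\Big\}\quad\text{and}\quad\sum_{j\ge1}\min\Big\{4\cdot2^j|z|,\frac{2\pi}{2^j|z|}\Big\}\le8+4\pi<21
\end{equation}
for $0<|z|\le\pi$.

\begin{proposition}\label{prop.lac}
Assume that all the functionals $J_{p,L}$ are $k$-sparse. Then $H(p)=b\cdot p+\frac12p\cdot\Gamma p$ with $b\in\R^d$ and a positive semidefinite $\Gamma\in\Sym^d$. Moreover, $L\Gamma L^\top$ is a multiple of $I_2$ whenever $L\in\R^{2\times d}$ satisfies $LaL^\top=I_2$.
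\end{proposition}

\begin{proof}
\emph{Step 1: $H$ is quadratic.} Averaging $J_{p,L}$ over $p$ with a mollifier preserves sparseness and replaces $H$ by its mollification. If all mollifications are polynomials of degree at most two, so is $H$. We may therefore assume that $H$ is smooth.

Fix $p\in\R^d$ and $\xi\in\R^d$ with $\xi\cdot a\xi=1$, and take $r=1$ and $L=\xi^\top$. Then $\gamma(q)=\frac{\dd^2}{\dd q^2}H(p+q\xi)$. We show that $\gamma'(0)=0$. Since the multiples of such vectors $\xi$ are dense in $\R^d$, all third derivatives of $H$ then vanish.

Fix $K>0$. For $M\in\N$, let $U_1,\dots,U_M$ be independent and uniformly distributed on $\T$. Put $\lambda_j:=2^j$ and $\delta:=K/M$, and define
\[
v(y):=\delta\sum_{j=1}^M\lambda_j^{-1}\sin(\lambda_jy+U_j),\quad\text{so that}\quad P_sv'(y)=\delta\sum_{j=1}^Me^{-s\lambda_j^2/2}\cos(\lambda_jy+U_j).
\]
Below, the constants in $O(\cdot)$ depend only on $K$ and $\gamma$. We have $\|P_sv'\|_\infty\le K$ and $\|P_sv'\|_2\le KM^{-1/2}$. Hence, for every value of the phases,
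\begin{equation}\label{eq.diag}
\sup_{s\geq0}\langle\gamma(P_sv')\rangle=\gamma(0)+O(M^{-1/2}).
\end{equation}

Fix $s$, $y$, and $j$, and write $P_sv'(y)=\delta e^{-s\lambda_j^2/2}\cos V+Z$ with $V:=\lambda_jy+U_j$. Then $V$ is uniform and independent of $Z$, and $\E|Z|\le KM^{-1/2}$. We expand $\gamma$ around $Z$ and use $\E e^{\ii V}=0$ and $\E[e^{\ii V}\cos V]=\frac12$. This gives
\begin{equation}\label{eq.corr}
\E\big[e^{\ii(\lambda_jy+U_j)}\gamma\big(P_sv'(y)\big)\big]=\frac\delta2e^{-s\lambda_j^2/2}\big(\gamma'(0)+O(M^{-1/2})\big).
\end{equation}
For $n\in\N_0$ and $\lambda=\lambda_j$,
\[
(P_s\chi_{n+\lambda})'\,(P_s\chi_{-n})'=n(n+\lambda)\,e^{-s(n^2+(n+\lambda)^2)/2}\,\chi_\lambda.
\]
Inserting this in \eqref{eq.B}, using \eqref{eq.corr}, and integrating over $s$, we obtain
\begin{equation}\label{eq.symbol}
\E\big[e^{\ii U_j}B_v(\chi_{n+\lambda_j},\chi_{-n})\big]=\frac\delta2\Big(\gamma'(0)\,m\Big(\frac n{\lambda_j}\Big)+O(M^{-1/2})\Big),\qquad m(\zeta):=\frac{\zeta^2+\zeta}{\zeta^2+\zeta+1}.
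\end{equation}
Note that $m(1+\zeta)-m(\zeta)\ge\frac2{21}$ for $\zeta\in[0,1]$. Now let
\begin{align*}
\Phi(y,z)&:=\sum_{j=1}^Me^{\ii(\lambda_jy+U_j)}\big(e^{\ii\lambda_j(y-z)}-1\big)D_{\lambda_j}(y-z)\\
&\phantom{:}=\sum_{j=1}^M\frac{e^{\ii U_j}}{\lambda_j}\sum_{n=0}^{\lambda_j-1}\Big(\chi_{n+2\lambda_j}(y)\chi_{-n-\lambda_j}(z)-\chi_{n+\lambda_j}(y)\chi_{-n}(z)\Big).
\end{align*}
By \eqref{eq.dyadic}, $\|\Phi\|_\infty\le21$. We apply Lemma \ref{lem.tensor} for each value of the phases and take expectations. In view of \eqref{eq.diag} and \eqref{eq.symbol},
\[
\frac{M\delta}2\Big(\frac2{21}|\gamma'(0)|-O(M^{-1/2})\Big)\le42k\big(\gamma(0)+O(M^{-1/2})\big).
\]
Letting $M\to\infty$ yields $K|\gamma'(0)|\le882\,k\,\gamma(0)$. Since $K$ was arbitrary, $\gamma'(0)=0$.

\emph{Step 2: isotropy.} Let $r=2$. The matrix $\gamma=L\Gamma L^\top$ is now constant. After multiplying $L$ by an orthogonal matrix, it is diagonal with entries $\gamma_1\ge\gamma_2\geq0$. For $n\in\mathbb Z^2\setminus\{0\}$,
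\[
B_0(\chi_n,\chi_{-n})=\gamma_2+(\gamma_1-\gamma_2)\frac{n_1^2}{|n|^2}.
\]
Take $\Phi(y,z):=\Psi(y-z)$ with
\[
\Psi(z):=\sum_{j=1}^M\big(e^{2\ii\lambda_jz_1}-e^{2\ii\lambda_jz_2}\big)D_{\lambda_j}(z_1)D_{\lambda_j}(z_2).
\]
By \eqref{eq.dyadic}, applied to $\max\{|z_1|,|z_2|\}$, we have $\|\Phi\|_\infty\le21$. The $j$-th summand is an average of characters with $n_1\ge2\lambda_j$ and $0\le n_2<\lambda_j$, minus the corresponding average with the coordinates exchanged. The ratio $n_1^2/|n|^2$ is at least $\frac45$ for the former and at most $\frac15$ for the latter. Lemma \ref{lem.tensor} gives $\frac35M(\gamma_1-\gamma_2)\le42k\gamma_1$ for all $M$. Hence $\gamma_1=\gamma_2$.
\end{proof}

\begin{proposition}\label{prop.drift}
Let $F$ be given by \eqref{eq.semi} with $a\ne0$. If $\rho^F_t\in\cT_k(\R^d)$ for some $t>0$ and $k\in\N$, then $F$ is of the form \eqref{eq.HC}.
\end{proposition}

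\begin{proof}
By Lemma \ref{lem.scale} with an invertible $L$, we may assume that $t=1$ and $a=\operatorname{diag}(I_{d'},0)$ with $1\le d'\le d$. Lemma \ref{lem.J} and Proposition \ref{prop.lac} show that $H(p)=b\cdot p+\frac12p\cdot\Gamma p$ and that any two eigenvalues of the upper left $d'\times d'$ block of $\Gamma$ coincide. As $\Gamma$ is positive semidefinite, it remains to prove that $\Gamma_{ll}=0$ for $l>d'$.

Let $(Q_s)$ be the semigroup generated by $\frac12\tr(a\nabla^2)+b\cdot\nabla$. For $v\in C^\infty(\T^d)$, put
\[
w(s):=\frac12\int_0^sQ_{s-\tau}\big(\nabla Q_\tau v\cdot\Gamma\nabla Q_\tau v\big)\,\dd\tau.
\]
For large $K$ and all $\eps\in(0,1)$, the functions $\eps Q_sv+\eps^2w(s)\pm K\eps^3s$ are smooth super- and subsolutions for $s\in[0,1]$. Hence
\[
\eps^{-2}\big(\langle S^F_1(\eps v)\rangle-\eps\langle v\rangle\big)\to\frac12\int_0^1\langle\nabla Q_sv\cdot\Gamma\nabla Q_sv\rangle\,\dd s\quad\text{as }\eps\downarrow0.
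\]
By Lemmas \ref{lem.scale} and \ref{lem.sparse}, the limit is $k$-sparse. We insert $v(y)=n^{-1}\phi(y_1)\cos(ny_l)$ and let $n\to\infty$. If $\Gamma_{ll}>0$, it follows that $\phi\mapsto\int_0^1\|P_s\phi\|_2^2\,\dd s$ is $k$-sparse on $C^\infty(\T)$. Now apply \eqref{eq.sparse}, with all $s_{ij}=1$, to smooth approximations of the indicators of $N$ equal arcs that partition $\T$. Their sum is $1$, and their Fourier coefficients are bounded by $1/N$. Thus
\[
1\le2kN\cdot\frac1{N^2}\sum_{n\in\mathbb Z}\int_0^1e^{-sn^2}\,\dd s,
\]
which is false for large $N$.
\end{proof}

\section{Volatility uncertainty}\label{sec.vol}

We start with the uncertain volatility model on the line. For $0\le\underline a\le\overline a<\infty$, let $G(A):=\frac12(\overline aA^+-\underline aA^-)$. For $f\in\Lipb(\R)$, we have, cf.\ \cite{DHP},
\[
\rho^G_1(f)=\cE(f):=\sup_\sigma\E f(Y^\sigma_1),\qquad Y^\sigma_s:=\int_0^s\sigma_\tau\,\dd W_\tau.
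\]
Here $W$ is a Brownian motion, and $\sigma$ ranges over all progressively measurable processes with $\underline a\le\sigma^2\le\overline a$. In this model, every call option has a unique worst-case law, however far it is out of the money. Finitely many atoms cannot reproduce this.

\begin{lemma}\label{lem.G}
If $\cE\in\cT_k(\R)$ for some $k\in\N$, then $\underline a=\overline a$.
\end{lemma}

\begin{proof}
\emph{Step 1: an integral representation.} Let $E:=[-\infty,\infty]$ with the metric $|\arctan y-\arctan z|$. By \eqref{eq.inv}, we may regard $\cE$ as an element of $\cT_k(E)$. All functionals in this set are $1$-Lipschitz for the supremum norm and extend to $C(E)$.

Since $\cP^k(E)$ is compact, a functional $R$ with $R(0)=0$ belongs to $\cR_k(E)$ if and only if, for every $f$, there is $\vartheta\in\cP^k(E)$ with $R(g)\ge R(f)+\vartheta(g-f)$ for all $g$. This condition is closed under pointwise limits, so $\cR_k(E)$ is compact and metrizable. The barycenters of probability measures on $\cR_k(E)$ then form a compact convex set, which contains $\cT_k(E)$. Therefore
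\begin{equation}\label{eq.bary}
\cE(f)=\int R(f)\,\mathbb Q(\dd R)\quad\text{for all }f\in C(E)
\end{equation}
with a probability measure $\mathbb Q$ on $\cR_k(E)$.

The quotient $R(\beta f)/\beta$ is nondecreasing in $\beta>0$, and its integral is constant. Hence $\mathbb Q$-almost every $R$ is positively homogeneous. Such an $R$ satisfies $R(f)=\sup_{\vartheta\in\Theta_R}\vartheta f$ with the compact set $\Theta_R:=\{\vartheta\in\cP^k(E)\colon\vartheta\le R\}$. We use this formula to define $R(f)$ for all continuous $f\colon E\to(-\infty,\infty]$. By truncation and monotone convergence, \eqref{eq.bary} remains valid.

Taking $f(y)=y^2$, we see that, almost surely, the measures in $\Theta_R$ are concentrated on $\R$ and have bounded second moments. For the call options $f_j(y):=(y-j)^+$, $j\in\N$, the map $\vartheta\mapsto\vartheta f_j$ is therefore continuous on $\Theta_R$ and attains its maximum.

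\emph{Step 2: the maximizer is unique.} Fix $j\in\N$ and $g\in C_c^\infty(\R)$. Let $u(s,y):=\E f_j(y+\sqrt{\overline a}\,W_{1-s})$, and define $w$ in the same way with $g$ in place of $f_j$. By It\^o's formula, for $\beta>0$,
\[
\E(\beta f_j\pm g)(Y_1^\sigma)=(\beta u\pm w)(0,0)-\frac12\E\int_0^1(\overline a-\sigma_s^2)\,(\beta u_{yy}\pm w_{yy})(s,Y^\sigma_s)\,\dd s.
\]
The function $u_{yy}$ is continuous and strictly positive on $[0,1)\times\R$. In particular, $\cE(f_j)=u(0,0)$ is attained by $\sigma^2=\overline a$. Moreover, $|w_{yy}|\le\|g''\|_\infty$, so that
\[
\cE(\beta f_j+g)+\cE(\beta f_j-g)-2\beta\cE(f_j)\le\overline a\,\|g''\|_\infty\sup_\sigma\int_0^1\mathbb P\big(\beta u_{yy}(s,Y^\sigma_s)<\|g''\|_\infty\big)\,\dd s.
\]
Since $\E(Y^\sigma_s)^2\le\overline a$, the right-hand side tends to zero as $\beta\to\infty$.

On the other hand, if $\vartheta$ and $\vartheta'$ both maximize the integral of $f_j$ over $\Theta_R$, then
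\[
R(\beta f_j+g)+R(\beta f_j-g)-2\beta R(f_j)\ge|\vartheta g-\vartheta'g|.
\]
By \eqref{eq.bary} and Fatou's lemma, the limit inferior of the left-hand side along $\beta\in\N$ is zero almost surely. We let $g$ run through a countable family that separates measures. It follows that, almost surely, each $f_j$ has a unique maximizer $\vartheta_j\in\Theta_R$.

\emph{Step 3: conclusion.} The control $\sigma^2=\overline a$ is optimal for all $f_j$, so $\cE(f_1+f_j)=\cE(f_1)+\cE(f_j)$. By subadditivity and \eqref{eq.bary}, almost every $R$ satisfies the same identities. Hence $\vartheta_j=\vartheta_1$ for all $j$. Choose $j$ larger than all atoms of $\vartheta_1$. Then $R(f_j)=0$, so every element of $\Theta_R$ is a maximizer for $f_j$, and $\Theta_R$ is a singleton. By \eqref{eq.bary}, $\cE$ is linear on $C(E)$. It dominates the centered normal laws with variances $\underline a$ and $\overline a$, so it equals both of them.
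\end{proof}

\begin{proposition}\label{prop.vol}
Let $F$ be a generator with $\rho^F_t\in\cT_k(\R^d)$ for all $t$ in a null sequence. Assume that $F$ has bounded volatility or that $k=1$. Then $F(p,A)=\frac12\tr(aA)+H(p)$ with a positive semidefinite $a$ and a convex function $H$. If $F$ is independent of $p$, a single $t>0$ suffices.
\end{proposition}

\begin{proof}
Fix $\xi\in\R^d\setminus\{0\}$, and put $G_\beta(A):=\beta^{-1}F(0,\beta A\,\xi\otimes\xi)$ for $A\in\R$ and $\beta>0$. Lemma \ref{lem.scale}, with $p=0$, $L=\xi^\top/\sqrt t$, and $\beta t$ in place of $\beta$, leads to the generator
\[
(q,A)\mapsto\beta^{-1}F\big(\beta\sqrt t\,q\xi,\beta A\,\xi\otimes\xi\big).
\]
It converges locally uniformly to $G_\beta$ as $t\to0$, and it equals $G_\beta$ if $F$ is independent of $p$. By \eqref{eq.stab}, $\rho_1^{G_\beta}\in\cT_k(\R)$ for all $\beta>0$. We claim that $G_1$ is linear.

If $F$ has bounded volatility, $G_\beta$ increases to a finite, sublinear, and nondecreasing function $G$ as $\beta\to\infty$. Again $\rho^G_1\in\cT_k(\R)$, and Lemma \ref{lem.G} shows that $G$ is linear. Since $G_1\le G$, we obtain
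\begin{equation}\label{eq.odd}
G_1(A)+G_1(-A)\le0\quad\text{for all }A\in\R.
\end{equation}

Now let $k=1$. Lemma \ref{lem.scale}, applied to $G_1$ with $\beta=1/T$ and $L=\sqrt T$, shows that $\rho_T^{G_1}\in\cT_1(\R)$ for all $T>0$. Let $\phi\in C_c^\infty(\R)$ be $1$-Lipschitz and $g\in\Lipb(\R)$. Since $\phi(g(y))-\phi(g(z))\le|g(y)-g(z)|$ for all $y,z\in\R$, the inequality
\[
\rho(\phi\circ g)+\rho(-\phi\circ g)\le\rho(g)+\rho(-g)
\]
holds for all $\rho\in\cR_1(\R)$, and hence for all $\rho\in\cT_1(\R)$. Let $g$ run through truncations of the identity. Linear functions are stationary solutions, so \eqref{eq.stab} gives $\rho^{G_1}_T(\phi)+\rho^{G_1}_T(-\phi)\le0$. Dividing by $T$ and letting $T\downarrow0$, we obtain \eqref{eq.odd} with $A=\phi''(0)$, which is arbitrary.

In both cases, convexity and \eqref{eq.odd} imply that $G_1$ is linear. A finite convex function that is affine on a line is affine, with the same slope, on every parallel line. The matrices $\xi\otimes\xi$ span $\Sym^d$, so $F(p,A)=F(p,0)+\frac12\tr(aA)$ for some $a\in\Sym^d$. Monotonicity in $A$ implies that $a$ is positive semidefinite.
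\end{proof}

\section{Examples and applications}\label{sec.ex}

\subsection{Scaling limits of Wasserstein penalties}
Let $\varphi\colon\R^d\to[0,\infty]$ be convex, lower semicontinuous, and superlinear with $\varphi(0)=0$. For a $d$-dimensional Brownian motion $W$ and a fixed $t>0$, consider
\[
\rho(f)=\sup_\alpha\E\Big[f\Big(W_t+\int_0^t\alpha_s\,\dd s\Big)-\int_0^t\varphi(\alpha_s)\,\dd s\Big],
\]
where $\alpha$ ranges over all bounded progressively measurable processes. This is $\rho^F_t$ with $F(p,A)=\frac12\tr A+\varphi^*(p)$. Risk measures of this form arise from iterated transport penalties, cf.\ \cite{FKN2}. By Theorem \ref{thm.main}, $\rho$ is a transport risk measure with finitely many moment constraints if and only if $\varphi^*(p)=\frac\theta2|p|^2$ for some $\theta\ge0$. This excludes the costs $|\alpha|^q$ with $1<q\neq2$, the drift bound $|\alpha|\le1$, and all anisotropic quadratic costs.

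\subsection{Uncertain volatility and numerical approximation}
Let $F=G(A)$ be a nonlinear generator with bounded volatility. Then, at no maturity, the price bound $\rho^G_t$ is a transport risk measure with finitely many moment constraints. In particular, it cannot be obtained from a martingale transport penalty, whatever the cost and the reference measure.

In this example and in the excluded cases of the previous one, the risk measure lies outside the closed set $\cT_k(\R^d)$ for every $k$. Hence, for every $k$, there are $\eps>0$ and finitely many losses in $\Lipb(\R^d)$ such that every formula \eqref{eq.intro} with at most $k$ atoms has an error of at least $\eps$ on one of them. A scheme of this form can only converge if its number of atoms tends to infinity.

\subsection{Variable coefficients}
The argument of Section \ref{sec.drift} is local. For variable coefficients, it shows that the control cost must be proportional, at every point, to the inverse of the noise covariance. With a constant factor, this is the relation assumed in path integral control, cf.\ \cite{Kappen}.

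\begin{proposition}
Let $a\colon\R^d\to\Sym^d$ be bounded, Lipschitz, and uniformly positive definite. Let $H(y,p)$ be convex in $p$ with $H(y,0)=0$, and Lipschitz on $\R^d\times B$ for every ball $B$. Assume that there are $k\in\N$ and $\rho_{t,y}\in\cT_k(\R^d)$, for $t>0$ and $y\in\R^d$, such that $u(t,y)=\rho_{t,y}(u(0,\cdot))$ for every bounded classical solution of
\[
\partial_su=\tfrac12\tr\big(a(y)\nabla^2u\big)+H(y,\nabla u)
\]
on $[0,t]\times\R^d$ with bounded gradient. Then $H(y,p)=b(y)\cdot p+\frac12\theta(y)\,p\cdot a(y)p$ with functions $b\colon\R^d\to\R^d$ and $\theta\colon\R^d\to[0,\infty)$.
\end{proposition}

\begin{proof}
After an affine change of variables, it suffices to consider the point $0$ and to assume $a(0)=I_d$. Fix $T>0$ and $f\in C^\infty_{\mathrm b}(\R^d)$, and let $P^\eps$ be the semigroup generated by $\frac12\tr(a(\eps\,\cdot)\nabla^2)$. On $[0,T]$, its fundamental solution and the gradient of the latter satisfy Gaussian bounds that are uniform in $\eps\le1$, cf.\ \cite[Chapter 1]{Friedman}. Together with
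\[
P^\eps_sf-P_sf=\frac12\int_0^sP^\eps_{s-\tau}\tr\big((a(\eps\,\cdot)-I_d)\nabla^2P_\tau f\big)\,\dd\tau,
\]
they show that $P^\eps_sf\to P_sf$ and $\nabla P^\eps_sf\to\nabla P_sf$, boundedly and locally uniformly. For small $\eps$, a contraction argument as in Lemma \ref{lem.J} gives a classical solution of
\[
v^\eps(s)=P^\eps_sf+\eps\int_0^sP^\eps_{s-\tau}H\big(\eps\,\cdot,\nabla v^\eps(\tau)\big)\,\dd\tau
\]
on $[0,T]$ with $\nabla v^\eps(s)=\nabla P^\eps_sf+O(\eps)$. The assumption applies to $u(t,y):=\eps v^\eps(t/\eps^2,y/\eps)$. Consequently,
\[
\eps^{-1}\Big(\eps^{-1}\rho_{\eps^2T,\eps y}\big(\eps f(\cdot/\eps)\big)-P^\eps_Tf(y)\Big)\to\int_0^TP_{T-s}\big[H(0,\nabla P_sf)\big](y)\,\dd s.
\]
By \eqref{eq.inv} and Lemma \ref{lem.sparse}, the limit is a $k$-sparse functional of $f$.

Now take $f=f_n+v\circ L$ with $LL^\top=I_r$, $v\in C^\infty(\T^r)$, and $f_n\in C^\infty_{\mathrm b}(\R^d)$ such that $\nabla f_n\to p$ boundedly and pointwise. We let $n\to\infty$, average over $y\in L^\top[0,2\pi]^r$, subtract $TH(0,p)$, and let $T\to\infty$. This shows that all the functionals $J_{p,L}$ associated with $H(0,\cdot)$ are $k$-sparse. Proposition \ref{prop.lac} completes the proof.
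\end{proof}

\subsection{Unbounded volatility}
In the presence of constraints, some restriction on the volatility is necessary. Let $Mf(y)$ be the supremum of $\int(f(z)-|z-y|^2)\,\vartheta(\dd z)$ over all $\vartheta$ with mean $y$. This is the $C$-transform for the quadratic martingale penalty of \cite[Section 4]{KNS}. It is the smallest function $g\ge f$ for which $g-|\cdot|^2$ is concave. The heat semigroup preserves this concavity, so $MP_tM=P_tM$, and $(P_tM)_{t>0}$ is a semigroup. Each $f\mapsto P_tMf(0)$ is a transport risk measure with $2d$ moment constraints. The formal generator equals $\frac12\tr A$ for $A\le2I_d$ and $+\infty$ otherwise, so it is not covered by our definition.

Between this example and Theorem \ref{thm.main} lie the finite generators that grow superlinearly in $A$, such as $F(p,A)=(A^+)^2$ on the line. The theorem shows that their risk measures do not have classical transport penalties for all $t$. We do not know whether finitely many moment constraints can suffice for some of them.

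\end{document}
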